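\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{Zer}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Strong convergence of monotone flows and of forward-backward-forward schemes: a converse to Passty's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study when the forward-backward-forward dynamical system and Tseng's algorithm inherit strong convergence from the semigroup generated by the underlying monotone operator. For nonsummable stepsizes in the usual range, we prove that this happens for all operators if and only if the stepsizes are square summable. Necessity holds already for the proximal point algorithm, so the hypothesis of Passty's theorem cannot be dispensed with for any bounded stepsize sequence. We also construct a monotone and Lipschitz continuous operator whose flow converges strongly from every point, while the proximal point and extragradient methods fail to do so for every admissible constant stepsize. In contrast, polynomial rates of the flow that are uniform on bounded sets are inherited without loss, even with constant stepsizes. In convex minimization, strong convergence is always inherited.

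\section{Introduction}\label{sec1}

Let $\Hh$ be a real Hilbert space, let $A:\Hh\rightrightarrows\Hh$ be maximally monotone, and let $B:\Hh\to\Hh$ be monotone and $\frac1\beta$-Lipschitz continuous, where $\beta>0$. We compare three ways of approaching the zeros of $M:=A+B$. The first is the differential inclusion
\begin{equation}\label{flow}
-\dot y(t)\in My(t),
\end{equation}
whose solutions form a semigroup of contractions \cite{CP,Brezis}. The second is the dynamical system of Banert and Bo\c{t} \cite{BB},
\begin{equation}\label{cont}
\left\{\begin{aligned}
z(t)&=J_{\gamma(t)A}\big(x(t)-\gamma(t)Bx(t)\big),\\
\dot x(t)&=z(t)-x(t)+\gamma(t)\big(Bx(t)-Bz(t)\big),\qquad x(0)=x_0,
\end{aligned}\right.
\end{equation}
where $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$. The third is Tseng's algorithm \cite{Tseng},
\begin{equation}\label{disc}
z_n=J_{\gamma_nA}(x_n-\gamma_nBx_n),\qquad x_{n+1}=z_n+\gamma_n(Bx_n-Bz_n).
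\end{equation}
For $B=0$ this is the proximal point algorithm, that is, the implicit Euler scheme for \eqref{flow}. For $A=0$ it is the extragradient method.

A principal reason for studying continuous dynamics is to learn about the corresponding algorithms. The basic theorem of this kind goes back to Passty \cite{Passty}: if all orbits of \eqref{flow} converge strongly and $(\gamma_n)\in\ell^2\setminus\ell^1$, then all proximal point sequences converge strongly. Passty assumed Lipschitz continuity, which was removed by Miyadera and Kobayasi \cite{MK} and by Sugimoto and Koizumi \cite{SK}. The resulting theory of asymptotic equivalence is presented in \cite{AP,PS}, and forward-backward schemes are treated in \cite{CoP}.

Square summability excludes constant stepsizes, and there are good reasons to suspect that it is superfluous. If $(\gamma_n)\notin\ell^2$ and a zero exists, the proximal point algorithm converges weakly even when \eqref{flow} does not, and it converges strongly for all odd operators \cite{BL,PS}. For subdifferentials, G\"uler \cite{Guler} showed that square summability is not needed for the equivalence. There are many examples of weak but not strong convergence \cite{GL,Baillon,Guler,BMR,BuiC,BT}, but to our knowledge none comes with a strongly convergent flow. G\"uler's example, for instance, is derived from Baillon's flow, which itself converges only weakly. For \eqref{cont}, strong convergence has been obtained from strong or uniform monotonicity, from regularity assumptions \cite{BB,FP}, or by adding a Tikhonov term \cite{BGMS}.

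Our main result, Theorem~\ref{main}, shows that square summability is exactly the right condition. A given stepsize function lets \eqref{cont} inherit strong convergence from \eqref{flow} for all $A$ and $B$ if and only if
\[
\int_0^{+\infty}\gamma(t)^2\,\dd t<+\infty .
\]
For \eqref{disc} the criterion is $\sum_n\gamma_n^2<+\infty$. No monotonicity or continuity of the stepsizes is assumed, and the counterexamples can be taken with $B=0$. For stepsizes bounded away from zero, a single Lipschitz continuous operator serves for all stepsizes and all splittings (Corollary~\ref{corlip}). In that regime it is \eqref{cont}, and not \eqref{flow}, that has the same strong convergence behavior as the algorithm (Theorem~\ref{equiv}).

The operators are constructed in Section~\ref{sec3}, and the schemes are analyzed in Section~\ref{sec4}. There we also identify two situations in which square summability is not needed. If the orbits of \eqref{flow} approach the set of zeros at the rate $O(t^{-\alpha})$, uniformly on bounded sets, then \eqref{cont} and \eqref{disc} with constant stepsizes converge with the same exponent (Theorem~\ref{rates}). For convex minimization problems, strong convergence is inherited for all admissible stepsizes (Theorem~\ref{convex}).

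Three ideas are borrowed. Restarting one evolution from a late point of another is the almost-orbit method of \cite{Passty,MK}. Viewing \eqref{disc} as a proximal step with a relative error is due to Solodov and Svaiter \cite{SS}. Obtaining a counterexample by prescribing a slowly moving, weakly null orbit and applying an extension theorem goes back to Genel and Lindenstrauss \cite{GL}; compare also the recent construction in \cite{BT}. The additional difficulty here is that \emph{every} orbit of the flow of the extension has to converge strongly.

\section{Preliminaries}\label{sec2}

We write $\Dom M$ and $\zer M$ for the domain and the set of zeros of an operator $M$. The sum $A+B$ above is maximally monotone. We use the following standard facts \cite{Brezis,BC}, in which $M$ is any maximally monotone operator.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $p\in\Dom M$, \eqref{flow} has a unique Lipschitz continuous solution $y(t)=S(t)p$ with $y(0)=p$. It satisfies $\norm{\dot y}\le\norm v$ almost everywhere, for each $v\in Mp$. The maps $S(t)$ extend to a semigroup of nonexpansive maps on the closure of $\Dom M$, whose common fixed points are the zeros of $M$. In particular, the strong limit of an orbit $S(\cdot)p$ is a zero of $M$.
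\item\label{F2} Every nonempty monotone subset of $\Hh\times\Hh$ has a maximally monotone extension whose domain lies in the closed convex hull of the original domain \cite[Corollaire 2.1]{Brezis}.
\item\label{F3} The graph of $M$ is sequentially weak-strong closed. The operator $M_1:=\mathrm{Id}-J_M$ is firmly nonexpansive, $M_1x\in M(J_Mx)$ for all $x$, and $M_1(p+v)=v$ whenever $v\in Mp$.
\item\label{F4} If $M=\partial F$ with $F$ proper, convex and lower semicontinuous, then the solution in \ref{F1} satisfies $\int_0^{+\infty}\norm{\dot y}^2\le F(p)-\inf F$.
\end{enumerate}

We say that $M$ has a \emph{strongly convergent flow} if $S(t)p$ converges strongly as $t\to+\infty$ for every $p$ in the closure of $\Dom M$.

\begin{definition}
A measurable function $\gamma$ on $[0,+\infty)$ is \emph{admissible} if it takes values in $(0,\rho\beta]$ for some $\rho\in(0,1)$ and $\int_0^{+\infty}\gamma=+\infty$. Admissible sequences $(\gamma_n)$ are defined in the same way, with $\sum_n\gamma_n=+\infty$.
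\end{definition}

For admissible $\gamma$, the system \eqref{cont} has a unique locally absolutely continuous solution \cite[Theorem 1]{BB}. The next notion will cover all three evolutions.

\begin{definition}
An \emph{inexact orbit} of $M$ on an interval is a pair $(Y,W)$ of $\Hh$-valued functions, $Y$ locally absolutely continuous and $W$ measurable, such that $-\dot Y\in MW$ almost everywhere. Its \emph{energy} with respect to a positive measurable weight $\lambda$ is
\[
E_Y(s,t):=\int_s^t\mathfrak e_Y,\qquad\text{where}\quad \mathfrak e_Y:=\lambda\norm{\dot Y}^2+\frac1\lambda\norm{Y-W}^2 .
\]
A solution $y$ of \eqref{flow} is regarded as the inexact orbit $(y,y)$.
\end{definition}

\section{Existence of divergent inexact orbits}\label{sec3}

Throughout this section $\lambda:[0,+\infty)\to(0,1]$ is measurable and $\int_0^{+\infty}\lambda=+\infty$. We construct an operator with a strongly convergent flow and with a divergent inexact orbit of arbitrarily small energy. The inexact orbit will travel close to the unit sphere. We also prescribe a family of exact orbits that tend to the origin, and this family will force all other exact orbits to follow.

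Put $\sigma(t):=\sigma_0+\int_0^t\lambda$ and $N:=(\log\sigma_0)^{1/3}$. All assertions below are made for sufficiently large $\sigma_0$. The letters $c,C$ denote positive constants, independent of $\lambda$ and $\sigma_0$, which may change from line to line. We often write $f_t$ for $f(t)$.

\begin{lemma}\label{smooth}
There is a function $L:[0,+\infty)\to[N^3,+\infty)$ with locally Lipschitz continuous derivative $q$ such that
\[
|L-\log\sigma|\le1,\qquad 0<q\le\frac1\sigma,\qquad |\dot q|\le\frac{2q}{\sigma}\quad\text{almost everywhere}.
\]
If $\lambda\equiv1$, one can take $L=\log\sigma$.
\end{lemma}
\begin{proof}
The map $\varsigma(t):=\int_0^t1/\sigma$ is a $C^1$ diffeomorphism of $[0,+\infty)$, since $\sigma(t)\le\sigma_0+t$. Write $\log\sigma=\ell\circ\varsigma$ and extend $\ell$ by $\log\sigma_0$ to the negative axis. Then $\ell$ is nondecreasing, nonconstant and $1$-Lipschitz continuous. Its convolution $\hat\ell$ with $\frac12\ee^{-|\cdot|}$ satisfies $|\hat\ell-\ell|\le1$, $0<\hat\ell'\le1$ and $|\hat\ell''|\le\hat\ell'$. Take $L:=\hat\ell\circ\varsigma$, for which $q=(\hat\ell'\circ\varsigma)/\sigma$. The last assertion is immediate.
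\end{proof}

Note that $L(t)\to+\infty$. We define two speeds, a decay rate and two phases by
\[
\omega:=\ee^{-L/2}L^{-2/3},\quad \Omega:=\ee^{-L/2}L^{-1/3},\quad \mu:=\frac qL,\quad
\theta(t):=\int_0^t\omega,\quad \psi(t):=\int_0^t\Omega .
\]
Since $1/\sigma\le\ee^{1-L}$ and $L\ge N^3$, we have
\begin{equation}\label{order}
\mu\le\frac3\sigma\le\omega\le\frac\Omega2 .
\end{equation}
In particular, $\theta(t)\to+\infty$. For $s,t\ge0$, in either order, we abbreviate
\[
u:=\theta_t-\theta_s,\quad U:=\psi_t-\psi_s,\quad Q:=(\omega_s-\omega_t)u,\quad Q':=(\Omega_s-\Omega_t)U .
\]

\begin{lemma}\label{est}
For all $s,t\ge0$ the following hold:
\begin{enumerate}[label=(\alph*)]
\item $|u|\le|U|/2$, and $\ee^{-|U|}\le f_t/f_s\le\ee^{|U|}$ for each $f\in\{q,L,\mu,\omega,\Omega\}$;
\item $|\Omega_t-\Omega_s|\le\mu_sL_t|U|\ee^{2|U|}$;
\item $Q'\ge Q\ge cN\mu_s\min\{U^2,1\}$.
\end{enumerate}
\end{lemma}
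\begin{proof}
We have $\frac12q\omega\le-\dot\omega\le q\omega$ and $\frac12q\Omega\le-\dot\Omega\le q\Omega$. Hence the logarithmic derivatives of all five functions are bounded in modulus by $3/\sigma\le\dot\psi$. Together with \eqref{order}, this gives (a). Integrating $|\dot\Omega|\le q\dot\psi$ gives $|\Omega_t-\Omega_s|\le q_s\ee^{|U|}|U|$, and (b) follows from $q_s=\mu_sL_s\le\mu_sL_t\ee^{|U|}$.

The inequality $Q'\ge Q$ follows from $\Omega\ge\omega$ and $-\dot\Omega\ge-\dot\omega$. Let $I$ be the interval of all $\tau$ between $s$ and $t$ with $|\psi_\tau-\psi_s|\le1$. By (a), its length satisfies $|I|\ge\min\{|U|,1\}/(\ee\Omega_s)$, and
\[
Q\ge\int_I|\dot\omega|\int_I\omega\ge cq_s\omega_s^2|I|^2\ge cq_sL_s^{-2/3}\min\{U^2,1\}.
\]
Finally, $q_sL_s^{-2/3}=\mu_sL_s^{1/3}\ge N\mu_s$.
\end{proof}

Consider the smooth curve $g(u):=(2/\pi)^{1/4}\ee^{-(\cdot-u)^2}$ in $L^2(\RR)$. With $G(u):=\ee^{-u^2/2}$, it satisfies
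\[
\inpr{g^{(i)}(u_1)}{g^{(j)}(u_2)}=(-1)^jG^{(i+j)}(u_1-u_2).
\]
Thus $\norm g=\norm{g'}=1$, $\norm{g''}^2=3$ and $\inpr g{g'}=\inpr{g'}{g''}=0$. The operator $D\varphi:=-\varphi'$ is skew-symmetric on Schwartz functions, and $Dg^{(j)}(u)=g^{(j+1)}(u)$. By Lemma~\ref{est}(a), for $0\le i,j\le3$,
\begin{equation}\label{gauss}
(1+|U|)\ee^{2|U|}\,\big|\inpr{g^{(i)}(\psi_t)}{g^{(j)}(\psi_s)}\big|\le C\ee^{-U^2/4}\le CG(u).
\end{equation}

We introduce the coefficients
\[
\alpha_0:=\frac{2\lambda}{\sigma L\Omega},\qquad
\alpha_1(t):=\frac1{L(t)}\int_t^{+\infty}q\alpha_0,\qquad
\alpha_2:=\frac{2(1+\log\sigma-L)}{L},
\]
put $w:=(\alpha_0+\alpha_1)g'(\psi)+\alpha_2g''(\psi)$ and $k:=\mu\big(w+2g''(\psi)\big)$, and define four curves in $\Hh:=L^2(\RR)\times L^2(\RR)$:
\begin{align*}
Y&:=\big(g(\theta),\ \alpha_1g'(\psi)+\alpha_2g''(\psi)\big),& W&:=\big(g(\theta),\ w\big),\\
V&:=\big(\omega g'(\theta),\ \Omega Dw-k\big),& \eta&:=\big(g(\theta),\ g(\psi)\big).
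\end{align*}

\begin{lemma}\label{curve}
The coefficients $\alpha_0+\alpha_1$ and $\alpha_2$ of $w$ lie in $[0,4/L]$, and $-\inpr VW=\inpr kw\ge0$. The curve $Y$ is locally Lipschitz continuous, $\dot Y=V$ almost everywhere, and
\[
\int_0^{+\infty}\Big(\lambda\norm V^2+\frac1\lambda\norm{Y-W}^2\Big)\le\frac CN .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{smooth}, $0\le\alpha_2\le4/L$ and $0\le\alpha_0\le2\ee\lambda\omega\le1/L$. Moreover,
\[
\int_0^{+\infty}q\alpha_0\le2\ee\int_{N^3}^{+\infty}\ee^{-l/2}\,\dd l\le1,
\]
so $0\le\alpha_1\le1/L$. Next, $-\inpr VW=\inpr kw=\mu\norm w^2+6\mu\alpha_2\ge0$. The functions $\alpha_1,\alpha_2$ are locally Lipschitz continuous, and almost everywhere
\[
\dot\alpha_1=-\mu(\alpha_0+\alpha_1),\qquad \dot\alpha_2=\Omega\alpha_0-2\mu-\mu\alpha_2 .
\]
This gives $\dot Y=V$. Finally, $\norm{Y-W}=\alpha_0\le C\lambda\omega$ and $\norm V\le\omega+C\Omega/L+C\mu\le C\omega$. The integral in the statement is therefore at most
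\[
C\int_0^{+\infty}\lambda\omega^2\le C\int_0^{+\infty}\frac{\dot\sigma}{\sigma(\log\sigma)^{4/3}}\le\frac CN. \qedhere
\]
\end{proof}

\begin{lemma}\label{mono}
The set
\[
\mathcal G:=\big\{(W_t,-V_t):t\ge0\big\}\cup\big\{\big(r\eta_s,\ r(\mu_s\eta_s-\dot\eta_s)\big):s\ge0,\ 0\le r\le1\big\}
\]
is monotone.
\end{lemma}
\begin{proof}
We use repeatedly the identity
\[
\omega_t\inpr{g'(\theta_t)}{g(\theta_s)}+\omega_s\inpr{g'(\theta_s)}{g(\theta_t)}=QG(u)
\]
and its analogue for $\Omega,\psi,Q',U$.

\emph{Two points of the first family.} By skew-symmetry, $-\inpr{V_t-V_s}{W_t-W_s}=QG(u)+T_1$, where
\[
T_1:=(\Omega_t-\Omega_s)\inpr{Dw_t}{w_s}+\inpr{k_t-k_s}{w_t-w_s}.
\]
Let $|U|\le1$. We have $\inpr{Dw_t}{w_s}=\inpr{Dw_t}{w_s-w_t}$ and $\norm{Dw_t}\le C/L_t$. In the decomposition
\[
k_t-k_s=\mu_s(w_t-w_s)+(\mu_t-\mu_s)\big(w_t+2g''(\psi_t)\big)+2\mu_s\big(g''(\psi_t)-g''(\psi_s)\big),
\]
the last two terms have norm at most $C\mu_s|U|$. With Lemma~\ref{est}(b) we obtain
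\[
T_1\ge\mu_s\big(\norm{w_t-w_s}^2-C|U|\norm{w_t-w_s}\big)\ge-C\mu_sU^2 .
\]
Note that $G(u)\ge\ee^{-1/8}$ in this case. If $|U|>1$, we discard the nonnegative terms $\inpr{k_t}{w_t}$ and $\inpr{k_s}{w_s}$. By \eqref{gauss} and Lemma~\ref{est}(a),(b), each remaining term of $T_1$ has modulus at most $C\mu_sG(u)$. In both cases Lemma~\ref{est}(c) yields
\[
QG(u)+T_1\ge(cN-C)\mu_s\min\{U^2,1\}G(u)\ge0 .
\]

\emph{Two points of the second family.} Let their parameters be $(r,t)$ and $(r',s)$. By symmetry we may assume $\mu_t\le\mu_s$. The first components contribute
\[
r^2\mu_t+r'^2\mu_s+rr'(Q-\mu_t-\mu_s)G(u)\ge rr'\big(Q-(\sqrt{\mu_s}-\sqrt{\mu_t})^2\big)G(u)
\]
to the monotonicity inequality. This is nonnegative by Lemma~\ref{est}(c), because $(\sqrt{\mu_s}-\sqrt{\mu_t})^2\le\mu_s\min\{U^2,1\}$ by Lemma~\ref{est}(a). The second components contribute the same expression with $Q',U$ in place of $Q,u$.

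\emph{One point of each family.} We have
\[
\inpr{-V_t-r(\mu_s\eta_s-\dot\eta_s)}{W_t-r\eta_s}=\inpr{k_t}{w_t}+2r^2\mu_s+rT_2,
\]
where $T_2:=\inpr{V_t}{\eta_s}+\inpr{\dot\eta_s-\mu_s\eta_s}{W_t}$. It suffices to show $T_2\ge0$. Expanding gives
\begin{align*}
T_2={}&(Q-\mu_s)G(u)+2\mu_t(1-U^2)G(U)\\
&+(\Omega_s-\Omega_t)\inpr{w_t}{g'(\psi_s)}-(\mu_t+\mu_s)\inpr{w_t}{g(\psi_s)} .
\end{align*}
If $|U|\le1$, the second term is at least $\mu_s(2-C|U|)$. Since $\norm{w_t}\le C/L_t$, the third and fourth terms have moduli at most $C\mu_s|U|$ and $C\mu_sN^{-3}$, respectively. Hence
\[
T_2\ge\mu_s\big(cNU^2+1-C|U|-CN^{-3}\big)\ge\mu_s(1-C/N)\ge0 .
\]
If $|U|>1$, the last three terms have moduli at most $C\mu_sG(u)$ by \eqref{gauss} and Lemma~\ref{est}(a),(b). Hence $T_2\ge(cN-C)\mu_sG(u)\ge0$.
\end{proof}

Let $\mathcal C$ be the closed convex hull of the domain of $\mathcal G$.

\begin{lemma}\label{hull}
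For every $p\in\mathcal C$ there are $s\ge0$ and $r\in[0,1]$ such that
\[
\inpr p{\eta_s}\ge\tfrac13\norm p^2\qquad\text{and}\qquad\norm{p-r\eta_s}^2\le\norm p^2-\tfrac1{18}\norm p^4 .
\]
\end{lemma}
\begin{proof}
By \eqref{gauss} and Lemma~\ref{curve}, both $\inpr{W_s}{W_t}$ and $\inpr{W_s}{\eta_t}$ lie between $\frac23G(u)$ and $\frac43G(u)$. Also, $\inpr{\eta_s}{\eta_t}\ge G(u)$. Therefore
\[
0\le\inpr p{W_t}\le2\inpr p{\eta_t}\qquad\text{for all }t\ge0
\]
holds for $p$ in the domain of $\mathcal G$, and hence for all $p\in\mathcal C$.

Fix $p\in\mathcal C$ and let $m:=\sup_s\inpr p{\eta_s}\ge0$. Then $\inpr p{p'}\le2m$ for all $p'$ in the domain of $\mathcal G$, and hence for $p'=p$. Thus $\norm p^2\le2m$, and a suitable $s$ exists. Since $\norm p^2\le2=\norm{\eta_s}^2$, the number $r:=\norm p^2/6$ lies in $[0,1]$ and gives the second inequality.
\end{proof}

\begin{theorem}\label{exist}
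Let $\lambda:[0,+\infty)\to(0,1]$ be measurable with $\int_0^{+\infty}\lambda=+\infty$, and let $\varepsilon>0$. There is a maximally monotone operator $M$ on a separable Hilbert space such that
\begin{enumerate}[label=(\alph*)]
\item $\zer M=\{0\}$, and all orbits of its semigroup converge strongly to $0$;
\item $M$ has an inexact orbit $(Y,W)$ with $E_Y(0,+\infty)\le\varepsilon$ and
\[
\liminf_{t\to+\infty}\norm{Y(t)-Y(s)}\ge\sqrt2\qquad\text{for every }s\ge0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{mono} and \ref{F2}, $\mathcal G$ has a maximally monotone extension $M$ with $\Dom M\subseteq\mathcal C$. For large $\sigma_0$, (b) follows from Lemma~\ref{curve}, from $\theta(t)\to+\infty$, and from $\norm{Y_t-Y_s}^2\ge2-2G(u)$.

Taking $r=0$ in $\mathcal G$ shows that $0\in\zer M$. Since $\mu=\dot L/L$, for $s\ge0$ and $r\in[0,1]$ the curve
\begin{equation}\label{spiral}
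y_{r,s}(\tau):=r\,\frac{L(s)}{L(\tau)}\,\eta(\tau),\qquad\tau\ge s,
\end{equation}
solves \eqref{flow}. It starts at $r\eta_s$ and converges strongly to $0$.

Let $y$ be any orbit. It stays in $\mathcal C$, and $\norm{y(t)}$ decreases to some $d\ge0$. Apply Lemma~\ref{hull} to $p=y(t)$. By nonexpansiveness,
\[
d^2=\lim_{l\to+\infty}\norm{y(t+l)-y_{r,s}(s+l)}^2\le\norm{y(t)-r\eta_s}^2\le\norm{y(t)}^2-\tfrac1{18}\norm{y(t)}^4 .
\]
Letting $t\to+\infty$ gives $d=0$. In particular, $M$ has no other zero.
\end{proof}

For the constant weight, an auxiliary variable makes the operator Lipschitz continuous.

\begin{theorem}\label{lip}
There is an everywhere defined, monotone and $3$-Lipschitz continuous operator $\widetilde M$ on a separable Hilbert space such that
\begin{enumerate}[label=(\alph*)]
\item all solutions of $\dot\chi=-\widetilde M\chi$ converge strongly to $0$;
\item $\widetilde M$ has an inexact orbit $(\widetilde Y,\widetilde W)$ with finite energy for the weight $\lambda\equiv1$, such that $\widetilde Y$ does not converge strongly.
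\end{enumerate}
\end{theorem}
\begin{proof}
Take $M$ from the preceding proof, with $\lambda\equiv1$ and $L(t)=\log(\sigma_0+t)$. On $\Hh\times\Hh$ define
\[
\widetilde M(x,v):=(a,\ v-a),\qquad\text{where }a:=M_1(x+v).
\]
This operator is $3$-Lipschitz continuous and vanishes at $0$. Denote differences between two points by $\Delta$. Firm nonexpansiveness of $M_1$ gives
\begin{equation}\label{liftmono}
\begin{aligned}
\inpr{\Delta a}{\Delta x}+\inpr{\Delta v-\Delta a}{\Delta v}
&=\inpr{\Delta a}{\Delta x+\Delta v}-2\inpr{\Delta a}{\Delta v}+\norm{\Delta v}^2\\
&\ge\norm{\Delta a-\Delta v}^2,
\end{aligned}
\end{equation}
so $\widetilde M$ is monotone. By \ref{F3}, $\widetilde M(W,-V)=(-V,0)$. Thus $\widetilde Y:=(Y,0)$ and $\widetilde W:=(W,-V)$ satisfy (b).

To prove (a), let $\chi=(x,v)$ be a solution, so that $\dot x=-a$ and $\dot v=a-v$. By \eqref{liftmono}, $\frac{\dd}{\dd t}\norm\chi^2\le-2\norm{\dot v}^2$. Hence $\norm\chi$ decreases to some $d\ge0$, and $\dot v\in L^2$. As $\chi$ is bounded, $\dot v$ is Lipschitz continuous, and therefore $\dot v\to0$.

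The bounded function $x+v$ has derivative $-v$, and its second derivative tends to $0$. Taylor's formula gives $v\to0$, and then $a\to0$. The point $p:=J_M(x+v)=x-\dot v$ lies in $\mathcal C$ and satisfies $a\in Mp$. By \ref{F3} and $\zer M=\{0\}$, we conclude that
\[
p(t)\rightharpoonup0\qquad\text{and}\qquad\norm{\chi(t)-(p(t),0)}\to0 .
\]

Next, let $y=y_{r,s}$ be given by \eqref{spiral}. For $j=1,2,3$ and $\tau\ge s$, the $j$th derivatives of $\theta$, $\psi$ and $L(s)/L$ at $\tau$ are bounded by $C\sigma(\tau)^{-j/2}$. Hence $\norm{y^{(j)}(\tau)}\le C\sigma(\tau)^{-j/2}$. Since $M_1(y-\dot y)=-\dot y$, the curve $\zeta:=(y-\ddot y,\ \ddot y-\dot y)$ satisfies
\[
\dot\zeta+\widetilde M\zeta=(-y^{(3)},\ y^{(3)}),
\]
and it converges strongly to $0$. By monotonicity, for all $t,l\ge0$,
\[
\norm{\chi(t+l)-\zeta(s+l)}\le\norm{\chi(t)-\zeta(s)}+\sqrt2\int_s^{+\infty}\norm{y^{(3)}} .
\]
Letting $l\to+\infty$, we obtain
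\begin{equation}\label{liftcomp}
d\le\norm{\chi(t)-(r\eta_s,0)}+C\sigma(s)^{-1/2}.
\end{equation}

Suppose $d>0$, and choose $r=r(t)$ and $s=s(t)$ by applying Lemma~\ref{hull} to $p(t)$. Then $\liminf_{t\to+\infty}\inpr{p(t)}{\eta_{s(t)}}\ge d^2/3$. Since $p(t)$ is bounded and weakly null, and $\eta$ maps compact intervals to compact sets, it follows that $s(t)\to+\infty$. Passing to the limit in \eqref{liftcomp} gives $d^2\le d^2-d^4/18$, a contradiction.
\end{proof}

\section{Convergence analysis}\label{sec4}

We return to $M=A+B$ and admissible stepsizes. We assume $\zer M\ne\emptyset$, which by \ref{F1} is automatic if $M$ has a strongly convergent flow.

\subsection{Some comparison inequalities}\label{sec41}

We first put both schemes on the time scale of \eqref{flow}. For \eqref{cont}, let $\Gamma(t):=\int_0^t\gamma$. Its inverse is locally absolutely continuous because $\gamma>0$. We set
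\[
X(\Gamma(t)):=x(t),\qquad Z(\Gamma(t)):=z(t),\qquad\lambda(\Gamma(t)):=\gamma(t),
\]
and call every $\tau\ge0$ a \emph{node}. For \eqref{disc}, the nodes are the numbers $\Gamma_n:=\sum_{j<n}\gamma_j$. We let $X$ be the piecewise affine function with $X(\Gamma_n)=x_n$, and set $Z:=z_n$ and $\lambda:=\gamma_n$ on $[\Gamma_n,\Gamma_{n+1})$.

From now on, energies refer to this weight $\lambda$. Note that $\lambda\le\beta$, and that $\int_0^{+\infty}\lambda$ equals $\int_0^{+\infty}\gamma^2$ or $\sum_n\gamma_n^2$, respectively. Put $\kappa:=(1-\rho^2)/10$.

\begin{lemma}\label{fejer}
The pair $(X,Z)$ is an inexact orbit of $M$. For all nodes $s\le t$ and all $\bar x\in\zer M$,
\[
2\kappa E_X(s,t)\le2\int_s^t\inpr{-\dot X}{X-Z}\le\norm{X(s)-\bar x}^2-\norm{X(t)-\bar x}^2 .
\]
In particular, $E_X(0,+\infty)<+\infty$.
\end{lemma}
\begin{proof}
If $z=J_{\gamma A}(x-\gamma Bx)$ and $\gamma\le\rho\beta$, then
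\begin{equation}\label{relerr}
a:=\frac{x-z}\gamma-Bx+Bz\in Mz\qquad\text{and}\qquad\norm{\gamma a-(x-z)}\le\rho\norm{x-z}.
\end{equation}
In both schemes $-\dot X$ is this vector $a$, so $(X,Z)$ is an inexact orbit. The second inequality follows from $\inpr a{Z-\bar x}\ge0$.

For \eqref{cont}, squaring the estimate in \eqref{relerr} gives $2\inpr a{X-Z}\ge(1-\rho^2)\mathfrak e_X$, which implies the first inequality. For \eqref{disc}, the estimate reads $\norm{x_{n+1}-z_n}\le\rho\norm{x_n-z_n}$. Thus
\[
2\int_{\Gamma_n}^{\Gamma_{n+1}}\inpr{-\dot X}{X-Z}=\norm{x_n-z_n}^2-\norm{x_{n+1}-z_n}^2\ge(1-\rho^2)\norm{x_n-z_n}^2,
\]
while $E_X(\Gamma_n,\Gamma_{n+1})\le\norm{x_{n+1}-x_n}^2+\norm{x_n-z_n}^2\le5\norm{x_n-z_n}^2$.
\end{proof}

The proof also recovers the known bounds $\int_0^{+\infty}\norm{x-z}^2<+\infty$ and $\sum_n\norm{x_n-z_n}^2<+\infty$ of \cite{BB,Tseng}.

\begin{lemma}\label{compare}
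Let $(Y,W)$ be an inexact orbit of $M$ on $[s,t]$. Then
\begin{enumerate}[label=(\alph*)]
\item $\norm{X(t)-Y(t)}^2\le\norm{X(s)-Y(s)}^2+2E_X(s,t)+2E_Y(s,t)$;
\item $\norm{X(t)-Y(t)}^2\le\norm{X(s)-Y(s)}^2+\kappa^{-1}E_Y(s,t)$ if $s$ and $t$ are nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=-\dot X$, $a'=-\dot Y$, $e=X-Z$ and $e'=Y-W$. By the monotonicity of $M$ and Young's inequality, for every $\nu>0$ we have almost everywhere
\[
\frac{\dd}{\dd\tau}\norm{X-Y}^2\le-2\inpr{a-a'}{e-e'}\le-2\inpr ae+\nu\,\mathfrak e_X+\Big(1+\frac1\nu\Big)\mathfrak e_Y .
\]
For (a), take $\nu=1$ and use $-2\inpr ae\le\mathfrak e_X$. For (b), take $\nu=2\kappa$, integrate, and use Lemma~\ref{fejer} together with $1+\frac1{2\kappa}\le\frac1\kappa$.
\end{proof}

\subsection{Strong convergence of the trajectories}\label{sec42}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\beta>0$ and let $\gamma$ be admissible. The following statements are equivalent:
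\begin{enumerate}[label=(\roman*)]
\item $\int_0^{+\infty}\gamma(t)^2\,\dd t<+\infty$.
\item In every real Hilbert space, for every maximally monotone $A$ and every monotone, $\frac1\beta$-Lipschitz continuous $B$ such that $A+B$ has a strongly convergent flow, all trajectories $x$ of \eqref{cont} converge strongly.
\end{enumerate}
The same equivalence holds for \eqref{disc} and admissible sequences, with $\sum_n\gamma_n^2<+\infty$ in (i). If (i) fails, there is a counterexample to (ii) with $B=0$ in which, for a whole ball of starting points, the trajectory has no strong cluster point.
\end{theorem}
\begin{proof}
\emph{Necessity of (i).} Suppose that $\int_0^{+\infty}\lambda=+\infty$. Apply Theorem~\ref{exist} to the weight $\lambda/\beta$. The energies for $\lambda$ and $\lambda/\beta$ differ at most by the factor $\max\{\beta,1/\beta\}$. We thus obtain an operator $M$ with a strongly convergent flow and an inexact orbit with $E_Y(0,+\infty)\le\kappa/8$.

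Take any splitting $M=A+B$ of the required kind, for instance $B=0$, and let $\norm{x_0-Y(0)}\le1/4$. By Lemma~\ref{compare}(b), $\norm{X-Y}\le1/2$ at all nodes. Hence, for every node $s$,
\[
\liminf\norm{X(t)-X(s)}\ge\sqrt2-1
\]
as $t\to+\infty$ along the nodes. This excludes strong cluster points.

\emph{Sufficiency for \eqref{disc}.} Let $\varepsilon>0$. Choose $n_0$ with $\sum_{n\ge n_0}\norm{x_n-z_n}^2\le\varepsilon^2$, and put $\delta:=(\sum_{n\ge n_0}\gamma_n^2)^{1/2}$. Some $m\ge n_0$ satisfies $\norm{x_m-z_m}\le\varepsilon\gamma_m/\delta\le\varepsilon$. By \eqref{relerr} and \ref{F1}, the orbit $y(\tau):=S(\tau-\Gamma_m)z_m$ has speed at most $2\varepsilon/\delta$, so $E_y(\Gamma_m,+\infty)\le4\varepsilon^2$. Lemma~\ref{compare}(b) gives
\[
\norm{x_n-y(\Gamma_n)}^2\le(1+4/\kappa)\varepsilon^2\qquad\text{for all }n\ge m.
\]
As $y$ converges strongly and $\varepsilon$ is arbitrary, $(x_n)$ is a Cauchy sequence.

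\emph{Sufficiency for \eqref{cont}.} Here $\gamma$ need not tend to zero, and we stop the comparison orbit whenever $\gamma$ is large. Fix $\bar x\in\zer M$, put $R:=\norm{x_0-\bar x}$, and let $\varepsilon\in(0,1)$. Choose $t_0$, and then $\delta>0$, such that
\[
\int_{t_0}^{+\infty}\norm{x-z}^2\le\varepsilon^3\qquad\text{and}\qquad\int_{t_0}^{+\infty}\min\Big\{\frac{\gamma^2}{\delta^2},1\Big\}=\varepsilon .
\]
This is possible because, by (i), the second integral is finite and continuous in $\delta$, with limits $+\infty$ as $\delta\to0$ and $0$ as $\delta\to+\infty$. Some $s\ge t_0$ then satisfies $\norm{x(s)-z(s)}\le\varepsilon\min\{\gamma(s)/\delta,1\}$. By \eqref{relerr}, $Mz(s)$ contains a vector of norm at most $2\varepsilon/\delta$.

The set $P:=\{t\ge s:\gamma(t)>\delta\}$ has measure at most $\varepsilon$. The curve
\[
y(t):=S\Big(\int_{[s,t]\setminus P}\gamma\Big)z(s),\qquad t\ge s,
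\]
converges strongly. Since $\norm{x-\bar x}\le R$ and $\norm{y-\bar x}\le R+1$, we have $\norm{x-y}\le2R+1$.

Almost everywhere outside $P$ we have $-\dot y\in\gamma My$ and $\norm{\dot y}\le2\varepsilon\gamma/\delta$. By \eqref{relerr}, $-\dot x\in\gamma Mz$ and $\inpr{\dot x}{x-z}\le0$. Consequently,
\[
\frac{\dd}{\dd t}\norm{x-y}^2\le2\inpr{\dot x-\dot y}{x-z}\le\norm{\dot y}^2+\norm{x-z}^2
\]
there, and the integral of the right-hand side over $[s,+\infty)\setminus P$ is at most $5\varepsilon^3$. Almost everywhere on $P$ we have $\dot y=0$, and $\int_P\norm{\dot x}\le2\int_P\norm{x-z}\le2\varepsilon^2$ by the Cauchy--Schwarz inequality. Altogether,
\[
\sup_{t\ge s}\norm{x(t)-y(t)}^2\le\varepsilon^2+5\varepsilon^3+4(2R+1)\varepsilon^2 .
\]
Since $\varepsilon$ is arbitrary, $x(t)$ satisfies the Cauchy criterion as $t\to+\infty$.
\end{proof}

Thus \eqref{flow} does not predict strong convergence when the stepsizes are bounded away from zero. The next result shows that \eqref{cont} does.

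\begin{theorem}\label{equiv}
Let the stepsizes be admissible and bounded away from zero. Then \eqref{cont}, respectively \eqref{disc}, converges strongly from every starting point if and only if $Y$ converges strongly for every inexact orbit $(Y,W)$ of $M$ with $\dot Y,\,Y-W\in L^2([0,+\infty);\Hh)$. In particular, this property depends only on $M$. It is the same for the differential equation and the algorithm, for all splittings, and for all such stepsizes.
\end{theorem}
\begin{proof}
The energy is now comparable to $\int(\norm{\dot Y}^2+\norm{Y-W}^2)$, so sufficiency follows from Lemma~\ref{fejer}. Conversely, let $(Y,W)$ be as stated and let $\varepsilon>0$. For large $s$, the inexact orbit $(Y,W)(s+\cdot)$ has energy at most $\kappa\varepsilon^2$. Start the scheme at $x_0=Y(s)$. By Lemma~\ref{compare}(b), $\norm{X(\tau)-Y(s+\tau)}\le\varepsilon$ at all nodes $\tau$. Every interval of length $\beta$ contains a node, and the oscillation of $Y$ on $[t,t+\beta]$ tends to zero because $\dot Y\in L^2$. Since $X$ converges strongly, $\limsup_{t,t'\to+\infty}\norm{Y(t)-Y(t')}\le2\varepsilon$.
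\end{proof}

Combining Theorems~\ref{lip} and~\ref{equiv} gives the following statement.

\begin{corollary}\label{corlip}
The monotone and $3$-Lipschitz continuous operator $\widetilde M$ has a strongly convergent flow. Nevertheless, for every splitting $\widetilde M=A+B$ and all admissible stepsizes bounded away from zero, both \eqref{cont} and \eqref{disc} have trajectories that do not converge strongly. This includes the proximal point algorithm with any constant stepsize and the extragradient method with any constant stepsize in $(0,1/3)$.
\end{corollary}

\begin{remark}
For general stepsizes, the operator used in Theorem~\ref{main} is only known to be maximally monotone. We do not claim that it can always be chosen Lipschitz continuous, and we do not treat unbounded proximal stepsizes.
\end{remark}

\subsection{Rates of convergence}\label{sec43}

The obstruction found above disappears when the flow converges at a uniform rate. Let $\phi:[0,+\infty)\to(0,+\infty)$ be nonincreasing with limit $0$, and suppose that $\phi(2t)\ge c_0\phi(t)$ for some $c_0>0$ and all $t\ge0$. The main example is $\phi(t)=(1+t)^{-\alpha}$ with $\alpha>0$.

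\begin{theorem}\label{rates}
Suppose that $\dist(S(t)p,\zer M)=O(\phi(t))$, uniformly for $p$ in bounded subsets of $\Dom M$. Let $\gamma$ be admissible, and suppose that $\gamma(t')\le K\gamma(t)$ for some $K$ and all $t'\ge t$. Then the trajectory of \eqref{cont} converges strongly to some $x_\infty\in\zer M$, and
\[
\norm{x(t)-x_\infty}=O\big(\phi(\Gamma(t))\big),
\]
uniformly for $x_0$ in bounded sets. Under the corresponding assumption on $(\gamma_n)$, the sequence \eqref{disc} satisfies $\norm{x_n-x_\infty}=O(\phi(\Gamma_n))$.
\end{theorem}
\begin{proof}
Fix $\bar x\in\zer M$, let $\norm{x_0-\bar x}\le R$, and put $d(\tau):=\dist(X(\tau),\zer M)$. Consider nodes $\tau_0<\tau_1$ with $l:=(\tau_1-\tau_0)/2\ge\beta$, and let $E:=E_X(\tau_0,\tau_1)$. Lemma~\ref{fejer}, applied to the projection of $X(\tau_0)$ onto $\zer M$, gives
\begin{equation}\label{drop}
2\kappa E\le d(\tau_0)^2-d(\tau_1)^2\le R^2 .
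\end{equation}
Choose $s\in[\tau_0,\tau_0+l]$ with $-\dot X(s)\in MZ(s)$ and $\mathfrak e_X(s)\le E/l$. Then $\norm{X(s)-Z(s)}^2\le E$, so $Z(s)$ lies in a bounded set that depends only on $\bar x$, $R$ and $\kappa$. By \ref{F1}, the orbit $y(\tau):=S(\tau-s)Z(s)$ satisfies
\[
E_y(s,\tau_1)\le2lK\lambda(s)\norm{\dot X(s)}^2\le2KE .
\]
Lemma~\ref{compare}(a) yields $\norm{X(\tau_1)-y(\tau_1)}^2\le(3+4K)E$. Using \eqref{drop} and the hypothesis on the flow, we obtain
\[
d(\tau_1)^2\le C_1\phi(l)^2+C_2\big(d(\tau_0)^2-d(\tau_1)^2\big),
\]
where $C_2:=(3+4K)/\kappa$ and $C_1$ is independent of $x_0,\tau_0,\tau_1$. With $\vartheta:=C_2/(1+C_2)<1$, this becomes
\begin{equation}\label{rec}
d(\tau_1)^2\le\vartheta\,d(\tau_0)^2+(1-\vartheta)C_1\phi(l)^2 .
\end{equation}

Fix $m\ge1$ with $\vartheta^m\le c_0^2/2$, and let $\Delta(T)$ be the value of $d^2$ at the first node in $[T,+\infty)$. For $T\ge4m\beta$ and $j=0,\dots,m$, take the first node in $[T+\frac{3jT}{4m},+\infty)$. These nodes lie in $[T,2T]$ and are at least $\frac T{2m}\ge2\beta$ apart. Since $d$ is nonincreasing along the nodes, iterating \eqref{rec} gives
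\[
\Delta(2T)\le\vartheta^m\Delta(T)+C_1\phi\Big(\frac T{4m}\Big)^2 .
\]
By the assumption on $\phi$, there is a constant $C_3$ such that
\[
\frac{\Delta(2T)}{\phi(2T)^2}\le\frac12\,\frac{\Delta(T)}{\phi(T)^2}+C_3\qquad\text{for all }T\ge4m\beta .
\]
As $\Delta\le R^2$, the quotient $\Delta/\phi^2$ is bounded on $[0,+\infty)$, uniformly in $x_0$. Finally, Lemma~\ref{fejer} gives $\norm{X(\tau')-X(\tau)}\le2d(\tau)$ for nodes $\tau'\ge\tau$. This proves both the convergence and the rate.
\end{proof}

\begin{remark}
The theorem covers all admissible stepsizes that are nonincreasing or bounded away from zero. For $\phi(t)=(1+t)^{-\alpha}$ and constant stepsizes it gives the rate $O(n^{-\alpha})$. The exponent is optimal, as the proximal point algorithm for $Mx=|x|^{1/\alpha}x$ on $\RR$ shows. By \ref{F1}, the hypothesis also implies a H\"older error bound with exponent $\alpha/(\alpha+1)$. The usual argument, which inserts this bound into the Fej\'er inequality, yields only $O(n^{-\alpha/2})$.
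\end{remark}

\subsection{Strong convergence for convex minimization problems}\label{sec44}

Finally, let $A=\partial f$ and $B=\nabla h$, where $f$ is proper, convex and lower semicontinuous, and $h$ is convex with a $\frac1\beta$-Lipschitz continuous gradient. Then $M=\partial F$ for $F:=f+h$. The following statement is due to G\"uler \cite{Guler} in the case of the proximal point algorithm. It shows that the counterexamples above cannot come from minimization problems.

\begin{theorem}\label{convex}
If $\partial F$ has a strongly convergent flow, then \eqref{cont} and \eqref{disc} converge strongly for all admissible stepsizes and all starting points.
\end{theorem}
\begin{proof}
Let $\bar x$ be a minimizer of $F$. Almost everywhere, $0\le F(Z)-F(\bar x)\le\inpr{-\dot X}{Z-\bar x}$. By Lemma~\ref{fejer}, for every node $t$,
\[
\int_0^t\inpr{-\dot X}{Z-\bar x}\le\int_0^t\inpr{-\dot X}{X-\bar x}\le\frac12\norm{x_0-\bar x}^2 .
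\]
Moreover, $\int_0^{+\infty}\norm{X-Z}^2\le\beta E_X(0,+\infty)<+\infty$. Given $\varepsilon>0$, we can therefore choose $s$ such that $F(Z(s))-F(\bar x)$, $\norm{X(s)-Z(s)}^2$ and $E_X(s,+\infty)$ are all at most $\varepsilon$. By \ref{F4}, the orbit $y(\tau):=S(\tau-s)Z(s)$ has energy at most $\beta\varepsilon$. Lemma~\ref{compare}(a) gives $\norm{X-y}^2\le(3+2\beta)\varepsilon$ on $[s,+\infty)$. Since $y$ converges strongly and $\varepsilon$ is arbitrary, $X$ converges strongly.
\end{proof}

\end{document}
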